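\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{A short convergence proof for inertial randomized Kaczmarz
algorithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He, Wang and Dong established a linear convergence rate for the multi-step
inertial randomized Kaczmarz algorithm. We give a shorter proof with the same
hypotheses and constants. One scalar measures both the extrapolation and the
projection that follows it, so the net decrease of the error can be read off
without expanding a quadratic or intersecting two hyperplanes. A single lemma
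then covers the initial step, the inertial steps and the two-subspace Kaczmarz
method. We also show that the rate is attained, and we correct the companion
estimate for the alternated inertial algorithm when the rows have unequal
norms.
\end{abstract}

\noindent{\bf Keywords:} Coherent linear system, randomized Kaczmarz algorithm,
inertial extrapolation, two-subspace Kaczmarz method, convergence rate.

\section{Introduction}

Let $A\in\mathbb{R}^{I\times J}$ have rows $A_1,\dots,A_I$, and let
$b\in\mathbb{R}^I$. Our problem is to compute the minimum norm solution
$x^\dag$ of a consistent system
\begin{equation}\label{system}
Ax=b.
\end{equation}
Write $P_i$ for the orthogonal projection onto the hyperplane
$H_i=\{x\in\mathbb{R}^J\mid A_ix=b_i\}$. The algorithm of Kaczmarz \cite{K}
applies these projections cyclically. Strohmer and Vershynin \cite{SV} chose
the index at random instead, with probability $\|A_i\|^2/\|A\|_F^2$. For a
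starting point in the row space of $A$, each step then multiplies the mean
squared error by at most
\[
\rho_0=1-\frac{\lambda}{\|A\|_F^2},
\]
where $\lambda$ is the least nonzero eigenvalue of $A^\top A$. The case of
arbitrary rank is treated in \cite{GR}.

Progress is slow when the hyperplanes are nearly parallel, for instance when
the coherence constant
\[
\delta=\min_{i\ne j}\frac{|\langle A_i,A_j\rangle|}{\|A_i\|\,\|A_j\|}
\]
is close to $1$. Needell and Ward \cite{NW} designed the two-subspace Kaczmarz
method for such systems. Wu \cite{Wu} extended it to arbitrary row norms and
rank, and improved its rate estimate. He, Wang and Dong \cite{HWD} interpreted
the method as extrapolating before every second projection, and proposed to
extrapolate before every projection after the first. Their main result
\cite[Theorem 4.1]{HWD} states that each such step has the factor
\[
\rho_1=1-\frac{\lambda}{\alpha(1-\delta^2)},\qquad
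\alpha=\max_j\bigl(\|A\|_F^2-\|A_j\|^2\bigr).
\]

The proof rests on a formula for the decrease of the error in one step, and we
know of two earlier derivations of it. In \cite{HWD}, and again in the work of
Su, Han, Zeng and Xie \cite{SHZX}, the new error is expanded as a quadratic in
the inertial parameter, whose value is then substituted. Li, Wang, Bao and Liu
\cite{LWBL} (see also \cite{WLBL}) work with an oblique projection. They
construct an auxiliary direction, compute its length, and use the fact that the
new iterate lies on two hyperplanes. That the oblique and the inertial steps
coincide is shown in \cite{SHZX}. Lok and Rebrova \cite{LR} carry out the
second approach with several constraints.

The purpose of this paper is to prove the theorem without either computation.
The theorem is elementary, and we retain the basic tools of its known proofs:
the theorem of Pythagoras, used twice as in \cite{HWD}, and the averaging of
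\cite{SV}. The saving comes from the one-line identity \eqref{key} for the
residual at the extrapolated point. Moreover, we average only once, under a
condition that fits every step of both inertial algorithms. No result from the
papers above is used in our proofs.

Section 2 fixes notation and recalls two facts of linear algebra. Section 3
contains the whole proof of the main theorem. Section 4 deduces the estimates
for the alternated algorithm, and Section 5 gives two examples in which our
bounds are equalities.

\section{Preliminaries}

In addition to $\lambda,\delta,\alpha,\rho_0,\rho_1$, we use the following
notation:
\begin{itemize}
\item $\mathcal{I}=\{1,\dots,I\}$, and
$\mathcal{R}={\rm span}\{A_1^\top,\dots,A_I^\top\}$ is the row space, which
contains $x^\dag$.
\item For $i\ne j$ and $x\in\mathbb{R}^J$, the inertial parameter of
\cite{HWD} is
\[
\gamma_{ji}(x)=\frac{(A_ix-b_i)\langle A_j,A_i\rangle}
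{\|A_j\|^2\|A_i\|^2-\langle A_j,A_i\rangle^2}.
\]
\end{itemize}

\begin{lemma}
For $w\in\mathbb{R}^J$, $i\in\mathcal{I}$ with $A_i\neq0$, and
$e\in\mathcal{R}$,
\begin{gather}
\|P_iw-x^\dag\|^2=\|w-x^\dag\|^2-\frac{(A_iw-b_i)^2}{\|A_i\|^2},
\label{pyth}\\
\lambda\|e\|^2\le\|Ae\|^2.\label{spec}
\end{gather}
\end{lemma}

\begin{proof}
The vector $w-P_iw=(A_iw-b_i)A_i^\top/\|A_i\|^2$ is normal to $H_i$, which
contains $P_iw$ and $x^\dag$. This gives \eqref{pyth}. For \eqref{spec},
diagonalize $A^\top A$, whose kernel is $\mathcal{R}^\perp$.
\end{proof}

The standing assumptions are those of \cite{HWD}:
\begin{enumerate}
\item[(H1)] The system \eqref{system} has a solution.
\item[(H2)] $I\ge2$, and any two rows of $A$ are linearly independent.
\end{enumerate}
In \cite{HWD}, (H2) is phrased as the absence of repeated equations. It is
exactly the condition under which the parameters $\gamma_{ji}$ are defined.

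\section{Multi-step inertial randomized Kaczmarz algorithm}

We study the following method, which is Algorithm 4 of \cite{HWD}.

\begin{algorithm}[H]
\caption{Multi-step inertial randomized Kaczmarz algorithm}\label{mirk}
\textbf{Step 0:} Given $x^0\in\mathcal{R}$, draw $i_0=i$ with probability
$\|A_i\|^2/\|A\|_F^2$. Put $x^1=P_{i_0}x^0$ and $k=1$.

\textbf{Step 1:} With $j=i_{k-1}$, draw $i_k=i\ne j$ with probability
$\|A_i\|^2/(\|A\|_F^2-\|A_j\|^2)$.

\textbf{Step 2:} Put $x^{k+1}=P_i\bigl(x^k+\gamma_{ji}(x^k)A_j^\top\bigr)$.
Increase $k$ by one and go to Step 1.
\end{algorithm}

The next lemma describes an extrapolation in a direction $u$, followed by a
projection. The choice $u=0$ gives an ordinary Kaczmarz step.

\begin{lemma}\label{step}
Let $x\in\mathcal{R}$, and let $u$ be zero or a unit vector, with
$u\perp x-x^\dag$. For $i\in\mathcal{I}$ put
\[
s_i=\|A_i\|^2-(A_iu)^2\ge0,\qquad t_i=\frac{A_ix-b_i}{s_i},\qquad
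w_i=x+t_i(A_iu)u,
\]
with $t_i=0$ if $s_i=0$. If a probability vector $(p_i)$ and a number $c>0$
satisfy $s_i\le cp_i$ for all $i$, then
\[
\sum_ip_i\|P_iw_i-x^\dag\|^2\le\Bigl(1-\frac{\lambda}{c}\Bigr)\|x-x^\dag\|^2.
\]
\end{lemma}

\begin{proof}
Let $e=x-x^\dag$. Then $A_ie=t_is_i$ for every $i$: if $s_i=0$, then
$A_i^\top$ is a multiple of $u$ and both sides vanish. Hence
\begin{equation}\label{key}
A_iw_i-b_i=t_is_i+t_i(A_iu)^2=t_i\|A_i\|^2.
\end{equation}
Since $u\perp e$, passing from $x$ to $w_i$ raises the squared error by
$t_i^2(A_iu)^2$. By \eqref{pyth} and \eqref{key}, applying $P_i$ lowers it by
$t_i^2\|A_i\|^2$. The net decrease is $t_i^2s_i$, so \eqref{spec} gives
\[
\lambda\|e\|^2\le\sum_i(t_is_i)^2\le c\sum_ip_i\,t_i^2s_i
=c\Bigl(\|e\|^2-\sum_ip_i\|P_iw_i-x^\dag\|^2\Bigr).\qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Theorem 4.1]{HWD}}]\label{main}
For every $x^0\in\mathcal{R}$, the iterates of Algorithm \ref{mirk} converge
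linearly in expectation to $x^\dag$. More precisely, $0\le\rho_1<1$ and
\begin{equation}\label{mainbound}
\mathbb{E}\bigl[\|x^{k+1}-x^\dag\|^2\bigr]\le\rho_1^k\,\rho_0\,
\|x^0-x^\dag\|^2\qquad(k\ge0).
\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{step} with $u=0$ and $c=\|A\|_F^2$ gives the case $k=0$.

Now let $x\in\mathcal{R}\cap H_j$, and let $(p_i)$ be the distribution in
Step 1, with $p_j=0$. Take $u=A_j^\top/\|A_j\|$, which is orthogonal to
$x-x^\dag$. Then $s_j=0$, and for $i\ne j$ we have
$w_i=x+\gamma_{ji}(x)A_j^\top$ and
$s_i\le(1-\delta^2)\|A_i\|^2\le(1-\delta^2)\alpha p_i$. Thus Lemma \ref{step}
gives
\begin{equation}\label{inertial}
\sum_{i\ne j}p_i\bigl\|P_i\bigl(x+\gamma_{ji}(x)A_j^\top\bigr)-x^\dag\bigr\|^2
\le\rho_1\|x-x^\dag\|^2.
\end{equation}
Since $\dim\mathcal{R}\ge2$, we may take $x\ne x^\dag$ here, so $\rho_1\ge0$.
Every update adds multiples of rows and ends with a projection, so
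$x^k\in\mathcal{R}\cap H_{i_{k-1}}$ for $k\ge1$. Applying \eqref{inertial}
conditionally on $i_0,\dots,i_{k-1}$ proves \eqref{mainbound} by induction.
\end{proof}

\begin{remark}
The proof uses neither the optimality of $\gamma_{ji}$, nor a formula for
$\|x^{k+1}-x^k\|$, nor the fact that $x^{k+1}$ remains on $H_{i_{k-1}}$. The
value $t_i^2s_i$ of the decrease is the one found in \cite{HWD,LWBL}; only its
derivation differs. The condition $s_i\le cp_i$ relaxes the sampling rule of
\cite{LR}, in which $p_i$ is proportional to $s_i$.
\end{remark}

\section{Alternated inertial randomized Kaczmarz algorithm}

Put $\Upsilon=\sum_{j\ne i}\|A_j\|^2\|A_i\|^2$, where the sum is over ordered
pairs, and $\alpha_-=\min_j(\|A\|_F^2-\|A_j\|^2)$. The next method is
Algorithm 3 of \cite{HWD}. For unit rows it is the two-subspace method.

\begin{algorithm}[H]
\caption{Alternated inertial randomized Kaczmarz algorithm}\label{airk}
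\textbf{Step 0:} Given $x^0\in\mathcal{R}$, put $k=1$.

\textbf{Step 1:} Draw a pair $(j,i)$ with $j\ne i$ with probability
$\|A_j\|^2\|A_i\|^2/\Upsilon$.

\textbf{Step 2:} Put $y^k=P_jx^{k-1}$ and
$x^k=P_i\bigl(y^k+\gamma_{ji}(y^k)A_j^\top\bigr)$. Increase $k$ by one and go
to Step 1.
\end{algorithm}

\begin{theorem}\label{alt}
For every $x^0\in\mathcal{R}$ and $k\ge1$, the iterates of Algorithm
\ref{airk} satisfy
\begin{equation}\label{altbound}
\mathbb{E}\bigl[\|x^k-x^\dag\|^2\bigr]\le
\rho_1^k\Bigl(1-\frac{\lambda\alpha_-}{\Upsilon}\Bigr)^k\|x^0-x^\dag\|^2.
\end{equation}
If all rows have the same norm, the right side is
$(\rho_1\rho_0)^k\|x^0-x^\dag\|^2$.
\end{theorem}

\begin{proof}
The index $j$ has probability
$\|A_j\|^2(\|A\|_F^2-\|A_j\|^2)/\Upsilon\ge\|A_j\|^2\alpha_-/\Upsilon$. So
Lemma \ref{step} applies to $y^k$ with $u=0$ and $c=\Upsilon/\alpha_-$. Given
$j$, the index $i$ has the distribution in \eqref{inertial}, which supplies the
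factor $\rho_1$. Both factors are nonnegative, because
$c\ge\|A\|_F^2\ge\lambda$, and \eqref{altbound} follows by induction. For equal
row norms, $\Upsilon=\alpha_-\|A\|_F^2$.
\end{proof}

\begin{remark}
The factor $\rho_1\rho_0$ is stated in \cite[Theorem 3.1]{HWD} for arbitrary
row norms. The proof there begins by normalizing the rows, which changes both
the sampling law and the constants. Example \ref{counter} shows that the
statement fails in that generality. The factor $\rho_1\rho_0$ does hold for all
row norms if $j$ is drawn with probability $\|A_j\|^2/\|A\|_F^2$ and then $i$
as in Algorithm \ref{mirk}, since $c=\|A\|_F^2$ is then admissible above.
Compare \cite{Wu} for the two-subspace method with general rows.
\end{remark}

For unit rows, the factor obtained in \cite{NW} is $\rho_0^2-\lambda D/I$, with
a constant $D\le\delta^2(1-\delta)/(1+\delta)$. The following comparison
contains \cite[Theorem 3.2]{HWD}, where a coefficient smaller than $9$ stands
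in place of $15$.

\begin{theorem}
If $A$ has unit rows and rank $r$, and $I\le1+15r^2(r-1)$, then
$\rho_1\rho_0<\rho_0^2-\lambda D/I$.
\end{theorem}

\begin{proof}
Here $\|A\|_F^2=I$ and $\alpha=I-1$, so
\[
\rho_0^2-\rho_1\rho_0=\frac{\lambda}{I}\cdot\frac{\rho_0}{1-\delta^2}
\Bigl(\frac1{I-1}+\delta^2\Bigr).
\]
Also $\rho_0\ge1-1/r$, because $r\lambda\le I$. It therefore suffices to prove
$(1-1/r)\bigl(\frac1{I-1}+\delta^2\bigr)>\delta^2(1-\delta)^2$, that is,
\[
\frac{r-1}{r(I-1)}>\delta^2\Bigl(\frac1r-2\delta+\delta^2\Bigr).
\]
The left side is at least $1/(15r^3)$. As $r\ge2$, the right side is negative
for $1/2\le\delta<1$. For $\delta<1/2$, the inequality of arithmetic and
geometric means bounds it by
\[
\frac{16}{9}\Bigl(\frac{3\delta}{4}\Bigr)^2
\max\Bigl\{\frac1r-\frac{3\delta}{2},\,0\Bigr\}
\le\frac{16}{243r^3}<\frac1{15r^3}.\qedhere
\]
\end{proof}

\section{Examples}

\begin{example}
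Let $J\ge2$, and let the rows of $A$ be the $J+1$ vertices of a regular simplex
inscribed in the unit sphere of $\mathbb{R}^J$. All inner products of distinct
rows equal $-1/J$, and $A^\top A=\frac{J+1}{J}\,{\rm Id}$. Thus \eqref{spec} is
an equality, and $s_i=cp_i$ for all $i$ at every step of Algorithm \ref{mirk}.
Consequently \eqref{mainbound} is an equality for all $x^0$ and $k$, with
$\rho_0=1-1/J$ and $\rho_1=1-1/(J-1)$.
\end{example}

\begin{example}\label{counter}
Take
\[
A=\begin{pmatrix}
1&0&0\\ -1/2&\sqrt3/2&0\\ -1/2&-\sqrt3/2&0\\ 0&0&\sqrt{3/2}
\end{pmatrix},\qquad b=0,\qquad x^0=(0,0,1)^\top.
\]
Then $x^\dag=0$, $A^\top A=\frac32\,{\rm Id}$, $\delta=0$, $\|A\|_F^2=9/2$,
$\alpha=7/2$, $\alpha_-=3$ and $\Upsilon=15$. Algorithm \ref{airk} stays at
$x^0$ until it draws a pair containing the fourth row. It then moves to $0$ and
stays there. A pair avoids that row with probability $6/15$, so
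\[
\mathbb{E}\bigl[\|x^k-x^\dag\|^2\bigr]=(2/5)^k.
\]
This exceeds $(\rho_1\rho_0)^k=(8/21)^k$ for every $k\ge1$. The factor in
\eqref{altbound} is $\frac47\cdot\frac7{10}=\frac25$, so that bound is
attained.
\end{example}

\section{Some concluding remarks}

The convergence rates of both inertial algorithms follow from Lemma \ref{step},
whose proof amounts to the residual identity \eqref{key} and one average. The
row selection rule enters only through the inequalities $s_i\le cp_i$. Any
other rule satisfying them yields the factor $1-\lambda/c$ with no further
analysis.

\begin{thebibliography}{00}

\bibitem{GR} Gower, R.M., Richt\'arik, P., Stochastic dual ascent for solving
linear systems, arXiv:1512.06890 (2015).

\bibitem{HWD} He, S., Wang, Z., Dong, Q.L., Inertial randomized Kaczmarz
algorithms for solving coherent linear systems, arXiv:2306.08185 (2023).

\bibitem{K} Kaczmarz, S., Angen\"aherte Aufl\"osung von Systemen linearer
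Gleichungen, Bull. Int. Acad. Polon. Sci. Lett. A, \textbf{35}, (1937),
355--357.

\bibitem{LWBL} Li, W., Wang, Q., Bao, W., Liu, L., On Kaczmarz method with
oblique projection for solving large overdetermined linear systems,
arXiv:2106.13368 (2021).

\bibitem{LR} Lok, J., Rebrova, E., A subspace constrained randomized Kaczmarz
method for structure or external knowledge exploitation, arXiv:2309.04889
(2023).

\bibitem{NW} Needell, D., Ward, R., Two-subspace projection method for coherent
overdetermined systems, J. Fourier Anal. Appl., \textbf{19}, (2013), 256--269.

\bibitem{SV} Strohmer, T., Vershynin, R., A randomized Kaczmarz algorithm with
exponential convergence, J. Fourier Anal. Appl., \textbf{15}, (2009), 262--278.

\bibitem{SHZX} Su, Y., Han, D., Zeng, Y., Xie, J., On greedy multi-step
inertial randomized Kaczmarz method for solving linear systems,
arXiv:2308.00467 (2023).

\bibitem{WLBL} Wang, F., Li, W., Bao, W., Liu, L., Greedy randomized and
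maximal weighted residual Kaczmarz methods with oblique projection,
arXiv:2106.13606 (2021).

\bibitem{Wu} Wu, W.T., On two-subspace randomized extended Kaczmarz method for
solving large linear least-squares problems, Numer. Algorithms, \textbf{89},
(2022), 1--31.

\end{thebibliography}
\end{document}
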